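# SHARP GROWTH THRESHOLDS FOR THE HESSIAN APPROXIMATIONS IN AN SQP-TYPE METHOD FOR NONLINEAR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential semidefinite programming with unit steps and positive semidefinite, possibly unbounded, Hessian approximations $W_k$. We assume nondegeneracy, strict complementarity and the second-order sufficient condition with $\sigma$-term. Fu and Chen stated a criterion for superlinear convergence without restricting the size of $W_k$. We prove it when $\|W_k\|\omega_k\to0$, where $\omega_k$ is the sum of the squared error, the squared step and the distance to the active manifold. For every $\varepsilon>0$, both implications can fail when $\|W_k\|\omega_k\le\varepsilon$.

We then consider affine constraints, a Lagrangian Hessian that is negative definite on the critical subspace, and starting points on the active manifold. We bound the rate from below in terms of $\|W_k\|(f(x_k)-f(x^*))$. For a multiplier of rank one the bound is exact: the optimal rate is given by a cubic equation up to an explicit threshold, above which finite termination is possible. With no bound on $W_k$, the best worst-case $N$-step contraction factor is $\max\{0,(\kappa-N)/(\kappa+N)\}$, where $\kappa$ is a curvature ratio.

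**Key words.** Nonlinear semidefinite programming, SQP-type method, unbounded Hessian approximation, superlinear convergence, lower bound.

## 1. Introduction

This paper is concerned with the nonlinear semidefinite program

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad h(x)=0,\quad G(x)\succeq0,\tag{1}$$

with smooth data $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $G:\mathbb R^n\to\mathcal S^m$. Here $\mathcal S^m$ is the space of real symmetric matrices of order $m$, with $\langle A,B\rangle=\operatorname{tr}(AB)$. A star on a linear operator denotes its adjoint.

The sequential semidefinite programming (SSDP) method ([3, 5, 7, 14]) moves from $x_k$ along a solution $d_k$ of

$$\min_d\ \nabla f(x_k)^Td+\tfrac12d^TW_kd\quad\text{s.t.}\quad h(x_k)+Dh(x_k)d=0,\quad G(x_k)+DG(x_k)d\succeq0.\tag{2}$$

For exact Hessians, fast local convergence is proved in [5, 7] and, under weaker assumptions, in [10]. In practice one prefers $W_k\succeq0$, which makes (2) convex. However, the Hessian $H$ of the Lagrangian at a regular solution $x^*$ can be negative definite. Diehl, Jarre and Vogelbusch ([4]) gave an example in which bounded positive definite matrices yield at best linear convergence. Exact rates for particular convex approximations are surveyed in [9].

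This example led Fu and Chen ([8]) to a reduced method, which linearizes a Schur complement of $G$. For the original method, they characterized superlinear convergence of $\{x_k\}$ by

$$P_k(W_k-H)d_k=o(\|d_k\|),\tag{3}$$

where $P_k$ is a tangential projector at $x_k$. This is the analogue of the criterion of Boggs, Tolle and Wang ([2]; see also [13]). For equality constraints the projector removes the multipliers, so no bound on $W_k$ is needed. The primal criteria in [6, 12] assume that the multipliers converge. The theorem in [8] states neither hypothesis.

Two questions arise. How large may $W_k$ be before (3) ceases to characterize superlinear convergence? And how much of the slow convergence in [4] is caused by convexity, and how much by boundedness? We have not found quantitative answers in the literature.

Let $\mathcal M$ be the active manifold, that is, the set of $x$ near $x^*$ with $h(x)=0$ and $\operatorname{rank}G(x)=\operatorname{rank}G(x^*)$. Let $\|W_k\|$ be the spectral norm, and put

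$$\omega_k=\|x_k-x^*\|^2+\|d_k\|^2+\operatorname{dist}(x_k,\mathcal M).\tag{4}$$

Under the regularity assumptions of [8], we prove the following results for $W_k\succeq0$.

1. The criterion (3) is valid if $\|W_k\|\omega_k\to0$. No positive constant can replace this limit. Both implications then fail on every problem with an affine semidefinite constraint for which, on the critical subspace, $H$ is positive definite and the $\sigma$-term is nonzero.
2. Let the constraint be affine, let $H$ be negative definite on the critical subspace, and let $x_0\in\mathcal M$ be near $x^*$. Convergence is at best linear as long as $\|W_k\|(f(x_k)-f(x^*))$ is bounded by a number below an explicit threshold. If the multiplier has rank one, the threshold and our bound on the rate are both optimal.
3. In the same setting, but for any rank and with no bound on $W_k$, a uniform $N$-step superlinear rate is attainable exactly when $N\ge\kappa$. The curvature ratio $\kappa$ can be arbitrarily large already for $n=m=2$.

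The lower bounds apply to every rule for generating $W_k$. The matrices that attain them are constructed from $x^*$, so they prove sharpness but do not define a practical method.

Section 2 proves the criterion under the growth condition, and Section 3 shows that this condition is sharp. Section 4 determines the optimal rates. Section 5 contains concluding remarks.

## 2. Local convergence with unbounded matrices

Let $L(x,\mu,Y)=f(x)-\mu^Th(x)-\langle Y,G(x)\rangle$. We analyze the following iteration.

**Algorithm 2.1.** Local SSDP algorithm.

Initialization. Choose $x_0$ and set $k:=0$.

Step 1. Choose $W_k\in\mathcal S^n$ and find a KKT triple $(d_k,\mu_{k+1},Y_{k+1})$ of (2).

Step 2. Put $x_{k+1}=x_k+d_k$, increase $k$ by one and return to Step 1.

If $W_k\succeq0$, then $d_k$ solves (2). If $W_k\succ0$, it is the only solution. We say that the algorithm *terminates* if some $x_k$ equals $x^*$, and we then set all later iterates equal to $x^*$.

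Fix a KKT triple $(x^*,\mu^*,Y^*)$ of (1) with $0<r=\operatorname{rank}G(x^*)<m$. After translations and a constant orthogonal congruence, we may assume throughout that

$$x^*=0,\qquad f(x^*)=0,\qquad G(x^*)=\begin{pmatrix}A_0&0\\0&0\end{pmatrix},\qquad Y^*=\begin{pmatrix}0&0\\0&Z^*\end{pmatrix},$$

where $A_0\succ0$ has order $r$. For $p\in\mathbb R^n$, let $b(p)$ be the upper right block of $DG(0)p$, and let

$$Jp=\big(Dh(0)p,\ [DG(0)p]_{22}\big)\in\mathbb R^l\times\mathcal S^{m-r}.$$

Define $Q(p)\in\mathcal S^{m-r}$ and $\Sigma,H,K\in\mathcal S^n$ by

$$Q(p)=b(p)^TA_0^{-1}b(p),\qquad p^T\Sigma p=2\langle Z^*,Q(p)\rangle,\qquad H=\nabla^2_{xx}L(0,\mu^*,Y^*),\qquad K=H+\Sigma.$$

The nonnegative form $p^T\Sigma p$ is the $\sigma$-term.

**Assumption A**

**A1** The second derivatives of $f,h,G$ exist and are Lipschitz continuous near $x^*$.

**A2** (Nondegeneracy) $J$ is onto.

**A3** (Strict complementarity) $Z^*\succ0$.

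**A4** (Second-order sufficient condition with $\sigma$-term) $K$ is positive definite on $\mathcal C=\ker J$.

By A3, the subspace $\mathcal C$ is the critical cone. Let $P$ be the orthogonal projector onto it.

In [8], $P_k=P(x_k)$, where $P(x)$ projects orthogonally onto the kernel of the Jacobian of $(h,U(G)^TGU(G))$. Here $U(G)$ is a smooth orthonormal basis of the eigenspace belonging to the $m-r$ smallest eigenvalues of $G$ ([1, Example 3.140]). These functions form a regular system of equations for $\mathcal M$. We use only two consequences: $P(x)=P+O(\|x\|)$, and for $x\in\mathcal M$ the range of $P(x)$ is the tangent space of $\mathcal M$ at $x$.

**Statement 2.1** ([8, Theorem 4.3]). *Under Assumption A, a sequence $x_k\to x^*$ of Algorithm 2.1 converges Q-superlinearly if and only if (3) holds.*

The proof in [8] starts from the convergence of the multipliers, which is quoted from [14]. We shall see that this step, and the statement itself, require a restriction on $W_k$. We first derive expansions whose remainders depend neither on $W_k$ nor on the multipliers.

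For a matrix $X$ near $G(0)$, put

$$F(X)=\begin{pmatrix}-X_{11}^{-1}X_{12}\\ I\end{pmatrix},\qquad \Phi(X)=F(X)^TXF(X)=X_{22}-X_{12}^TX_{11}^{-1}X_{12}.$$

The upper block of $XF(X)$ is zero, and $X\succeq0$ if and only if $\Phi(X)\succeq0$. As in [8], let $S(x)=\Phi(G(x))$. Then $\mathcal M=\{x: h(x)=0,\ S(x)=0\}$.

For small $x$ and $d$, write $x^+=x+d$, $\epsilon=\|x\|+\|d\|$ and

$$\hat G=G(x)+DG(x)d,\qquad\hat F=F(\hat G),\qquad\hat S=\Phi(\hat G),\qquad\hat Jp=\big(Dh(x)p,\ \hat F^T[DG(x)p]\hat F\big).$$

Since $\hat J=J+O(\epsilon)$, the orthogonal projector $\hat P$ onto $\ker\hat J$ equals $P+O(\epsilon)$. Let $\lambda^*=(\mu^*,Z^*)$, and for $\lambda=(\mu,Z)$ set

$$w=\hat J^*\lambda-\nabla f(x).$$

**Lemma 2.2.** *Suppose that Assumption A holds, that $\epsilon$ is small and that $h(x)+Dh(x)d=0$. Then $(d,\mu,Y)$ is a KKT triple of the subproblem at $x$ with matrix $W$ if and only if $Y=\hat FZ\hat F^T$ and*

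$$Wd=w,\qquad \hat S\succeq0,\qquad Z\succeq0,\qquad\langle Z,\hat S\rangle=0.\tag{5}$$

*Moreover, with remainders independent of $\lambda$,*

$$w=\hat J^*(\lambda-\lambda^*)+Hd-Kx^++O(\epsilon^2),\tag{6}$$

$$\hat Jd=(-h(x),\hat S-R),\quad\text{where}\quad R:=\hat F^TG(x)\hat F=S(x)+Q(d)+O(\epsilon^3),\tag{7}$$

$$Jx^+=(0,\hat S)+O(\epsilon^2).\tag{8}$$

*Proof.* If $Y\succeq0$ is complementary to $\hat G\succeq0$, then $\operatorname{range}Y\subset\ker\hat G\subset\operatorname{range}\hat F$. Hence $Y=\hat FZ\hat F^T$ with $Z\succeq0$. For such $Y$, the KKT conditions are exactly (5).

We have $\hat G=G(0)+DG(0)x^++O(\epsilon^2)$ and $Dh(0)x^+=O(\epsilon^2)$. This gives (8). It also shows that the upper block of $\hat F$ is $-A_0^{-1}b(x^+)+O(\epsilon^2)$. Therefore

$$\langle Z^*,\hat F^T[DG(x)p]\hat F\rangle=\langle Y^*,DG(x)p\rangle-p^T\Sigma x^++O(\epsilon^2\|p\|).$$

It follows that

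$$\nabla f(x)-\hat J^*\lambda^*=\nabla_xL(x,\mu^*,Y^*)+\Sigma x^++O(\epsilon^2)=Kx^+-Hd+O(\epsilon^2),$$

which is (6).

The first identity in (7) follows from $DG(x)d=\hat G-G(x)$. For the second, write $\hat F=F(G(x))+\binom E0$, where $E=-A_0^{-1}b(d)+O(\epsilon^2)$. The upper block of $G(x)F(G(x))$ vanishes, so $R=S(x)+E^TG(x)_{11}E$. $\square$

**Theorem 2.3.** *Suppose that Assumption A holds and that Algorithm 2.1 generates $x_k\to x^*$ without terminating.*

*(a) For arbitrary symmetric $W_k$, the convergence is Q-superlinear if and only if*

$$\mathcal E_k:=\|\hat P_k(W_k-H)d_k\|+\|\hat S_k\|=o(\|d_k\|).$$

*(b) If $W_k\succeq0$ and $\|W_k\|\omega_k\to0$, then $(\mu_k,Y_k)\to(\mu^*,Y^*)$ and $\hat S_k=0$ for large $k$. In this case the convergence is Q-superlinear if and only if (3) holds.*

*Proof.* (a) By (5) and (6),

$$\hat P_k(W_k-H)d_k=-PKx_{k+1}+O(\epsilon_k^2).$$

The map $p\mapsto(PKp,Jp)$ is injective by A4. Together with (8), this shows that $\mathcal E_k=o(\epsilon_k)$ if and only if $x_{k+1}=o(\epsilon_k)$.

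Since $\|x_k\|\le\epsilon_k\le2\|x_k\|+\|x_{k+1}\|$, the last condition is equivalent to Q-superlinear convergence. When it holds, $\epsilon_k/\|d_k\|\to2$. This proves (a).

(b) We drop the index and put $\Delta=\lambda-\lambda^*$. By (6) and A2, $\|\Delta\|=O(\|w\|+\epsilon)$. By (5), $\langle Z-Z^*,\hat S\rangle\le0$. Hence (6) and (7) give

$$d^TWd=\langle\Delta,\hat Jd\rangle+O(\epsilon^2)\le c_0\,\omega\,(1+\|w\|)$$

with a constant $c_0$. Since $W\succeq0$,

$$\|w\|^2\le\|W\|\,d^TWd\le c_0\|W\|\omega\,(1+\|w\|).$$

Thus $w\to0$ and $\Delta\to0$. Eventually $Z\succ0$, which forces $\hat S=0$.

Finally, $(P_k-\hat P_k)(W_k-H)d_k=O(\epsilon_k)\,o(1)$. So $\mathcal E_k=\|P_k(W_k-H)d_k\|+o(\epsilon_k)$, and the argument for (a) applies. $\square$

Part (a) adapts the projection argument of [2, 13]. The projector that removes the multipliers uses the derivative of $G$ at $x_k$ together with $F(\hat G_k)$. The projector $P_k$ depends on $x_k$ alone, and this difference matters for large $W_k$.

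## 3. Sharpness of the growth condition

From now on we impose the following condition.

**Assumption B.** $G$ is affine and there are no equality constraints.

Then $\hat G=G(x^+)$, $\hat S=S(x^+)$, $\hat J=DS(x^+)$, $H=\nabla^2f(0)$ and $\nabla f(0)=J^*Z^*$. We measure errors in the norm $\|\cdot\|_K$ of the inner product

$$\langle p,p'\rangle_K=(Pp)^TK(Pp')+p^T(I-P)p'.$$

The map $x\mapsto(Px,S(x))\in\mathcal C\times\mathcal S^{m-r}$ is a diffeomorphism on a small closed ball $\mathcal B$ around $0$. For feasible $x\in\mathcal B$, put

$$t=Px,\qquad s=\langle Z^*,S(x)\rangle\ge0,\qquad\psi=s+\tfrac12\|t\|_K^2.$$

By A3, $x\in\mathcal M$ if and only if $s=0$. For small $t\in\mathcal C$ and $s\ge0$, let $\xi(t,s)$ be the feasible point with $Px=t$ and $S(x)=sI/\operatorname{tr}Z^*$.

For a second feasible point $x^+=x+d\in\mathcal B$ we write $t^+,s^+,\psi^+$ and $v=t^+-t$. For $\tau\in[-1,1]$, define

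$$\Psi_\tau=\tau s-s^+-\langle t,v\rangle_K-\big(1-\tfrac\tau2\big)v^T\Sigma v.$$

Expanding $\|t+v\|_K^2$ shows that

$$\Psi_1=\psi-\psi^++\tfrac12v^THv.\tag{9}$$

**Lemma 3.1.** *Suppose that Assumptions A and B hold. Let $x,x^+\in\mathcal B$ be feasible and put $\eta=\psi+\psi^+$. Then*

$$x=t+O(\psi),\qquad\nabla f(0)^Tx=s+\tfrac12t^T\Sigma t+O(\psi^{3/2}),\qquad f(x)=\psi+O(\psi^{3/2}),\tag{10}$$

$$-\nabla f(x)^Td=\Psi_1+O(\eta^{3/2}).\tag{11}$$

*If $Z\succeq(1-\tau)Z^*$ and $\langle Z,S(x^+)\rangle=0$, then*

$$d^Tw\le\Psi_\tau+O(\eta^{3/2}),\tag{12}$$

*with equality when $Z=(1-\tau)Z^*$. The remainders are uniform in $Z$ and $\tau\in[-1,1]$.*

*Proof.* By A3, $\|S(x)\|=O(s)$, so $\|x\|=O(\|t\|+s)=O(\psi^{1/2})$. Since $G$ is affine,

$$Jx=S(x)+Q(x)+O(\|x\|^3).$$

Thus $\|x-t\|=O(\|Jx\|)=O(\psi)$. Pairing the displayed identity with $Z^*$ gives the second formula in (10), and adding $\frac12x^THx$ gives the third.

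Next, $-\nabla f(x)^Td=f(x)-f(x^+)+\frac12d^THd+O(\eta^{3/2})$ and $d=v+O(\eta)$. So (11) follows from (9) and (10).

By (7), $d^Tw=-\nabla f(x)^Td-\langle Z,R\rangle$. Feasibility of $x$ gives $R\succeq0$, and therefore

$$\langle Z,R\rangle\ge(1-\tau)\langle Z^*,R\rangle=(1-\tau)\big(s+\tfrac12v^T\Sigma v\big)+O(\eta^{3/2}).$$

This proves (12) and the equality case. $\square$

We shrink $\mathcal B$ so that $\psi/2\le f(x)\le2\psi$ at its feasible points. On $\mathcal M$ we have $f(x)=\frac12\|x\|_K^2(1+o(1))$. The next lemma turns a prescribed step into a step of the algorithm.

**Lemma 3.2.** *Suppose that Assumptions A and B hold. Let $\tau\in[-1,1]$, $c>0$ and $\gamma>\tau^2\|\nabla f(0)\|^2/c$. There are $\delta,\alpha>0$ with the following property. If feasible points $x,x^+\in\mathcal B$ satisfy*

$$0<\psi\le\delta,\qquad\psi^+\le\psi,\qquad(1-\tau)s^+=0,\qquad\Psi_\tau\ge c\psi,$$

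*then Algorithm 2.1 moves from $x$ to $x^+$, with $Z=(1-\tau)Z^*$, for some $W$ such that $W\succeq\alpha I$ and $\|W\|f(x)\le\gamma$.*

*Proof.* Take $Z=(1-\tau)Z^*$. As $\delta\to0$, we have $w=-\tau\nabla f(0)+o(1)$, and Lemma 3.1 gives $d^Tw\ge(c-o(1))f(x)>0$. Fix $0<\zeta<\gamma-\tau^2\|\nabla f(0)\|^2/c$ and set

$$W=\frac{ww^T}{d^Tw}+\frac{\zeta}{f(x)}\Big(I-\frac{dd^T}{d^Td}\Big).$$

Then (5) holds, and $\|W\|f(x)\le\gamma$ for small $\delta$. The matrix $W$ is a BFGS update of a multiple of $I$ ([11, Section 6.1]). It is positive definite, with

$$W^{-1}=\frac{dd^T}{d^Tw}+\frac{f(x)}{\zeta}\Big(I-\frac{dw^T}{d^Tw}\Big)\Big(I-\frac{wd^T}{d^Tw}\Big).$$

This inverse is uniformly bounded, because $\|d\|^2=O(f(x))$ and $w=O(1)$. $\square$

**Theorem 3.3.** *Suppose that Assumptions A and B hold, that $H$ is positive definite on $\mathcal C$, and that $\Sigma$ does not vanish on $\mathcal C$. For every $\varepsilon>0$, Algorithm 2.1 has two nonterminating runs on $\mathcal M$, starting arbitrarily near $x^*$, with uniformly positive definite $W_k$ and $\|W_k\|\omega_k\le\varepsilon$, such that*

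*(a) the first converges to $x^*$ Q-quadratically and violates (3);*

*(b) the second satisfies (3), and $\|x_{k+1}\|/\|x_k\|$ tends to a number in $(0,1)$.*

*Proof.* Let $e$ maximize $e^T\Sigma e$ over $\{e\in\mathcal C:\|e\|_K=1\}$, with value $\sigma$. Then $0<\sigma<1$ and $P\Sigma e=\sigma PKe\ne0$.

Consider $x_k=\xi(\beta_ke,0)$, where $\beta_{k+1}=q_k\beta_k$ and $0<q_k<1$. For these steps

$$\Psi_\tau/\psi=2(1-q_k)-(2-\tau)\sigma(1-q_k)^2,$$

which exceeds $1-\sigma$ when $q_k$ and $|\tau|$ are small. Also $\omega_k\le c_1f(x_k)$, where $c_1$ depends only on the problem. For every sufficiently small $|\tau|$ we can therefore apply Lemma 3.2 with $c=1-\sigma$ and $\gamma=\varepsilon/c_1$. It supplies the required matrices once $\beta_0>0$ and all $q_k$ are small.

It remains to evaluate (3). Subtracting (6) for $(x,0,\lambda^*)$ from (6) for $(x,d,\lambda^*)$ gives

$$DS(x^+)^*Z^*=DS(x)^*Z^*-\Sigma d+O(\epsilon^2).$$

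Moreover, $P(x)DS(x)^*=0$ on $\mathcal M$. So (6) with $Z=(1-\tau)Z^*$ yields

$$P_k(W_k-H)d_k=P(\tau\Sigma d_k-Kx_{k+1})+O(\beta_k^2)=-\beta_k\big[\tau\sigma(1-q_k)+q_k\big]PKe+O(\beta_k^2).$$

The norm of $d_k$ is of exact order $\beta_k$. For (a), take a small $\tau\ne0$ and $q_k=\beta_k$. For (b), take a small constant $q_k=q>0$ and $\tau=-q/(\sigma(1-q))$. $\square$

Thus Statement 2.1 is false without a restriction on $W_k$, and the restriction in Theorem 2.3(b) is sharp. The criterion can also fail when $H$ is negative on $\mathcal C$, as the following variant of the example in [4] shows.

**Example 3.4.** For $\theta<1$ and $x=(y,z)$, consider

$$\min\ z-\tfrac\theta2y^2\quad\text{s.t.}\quad\begin{pmatrix}1&y\\y&2z\end{pmatrix}\succeq0.\tag{13}$$

Assumptions A and B hold at the local solution $0$, with $S(x)=2z-y^2$ and $Z^*=\frac12$. The subspace $\mathcal C$ is the $y$-axis, and on it $H=-\theta$, $\Sigma=1$ and $K=1-\theta$. Theorem 3.3 applies when $\theta<0$.

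Now take $\theta=\frac18$. Let $0<y_0<1$, $y_{k+1}=y_k^2$ and $x_k=(y_k,y_k^2/2)$. The choice $Z=\frac14$ gives

$$w_k=\Big(\frac{y_k}8-\frac{y_k^2}2,\ -\frac12\Big),\qquad d_k^Tw_k=(y_k-y_k^2)\Big(\frac{y_k}8+\frac{3y_k^2}4\Big)>0.$$

Hence this Q-quadratically convergent sequence is generated by the positive definite matrices

$$W_k=\frac{w_kw_k^T}{d_k^Tw_k}+I-\frac{d_kd_k^T}{d_k^Td_k},\qquad\text{for which}\quad\|W_k\|\,\|x_k\|^2\to2.$$

The vector $(1,y_k)$ is tangent to $\mathcal M$ at $x_k$. Its product with $(W_k-H)d_k$ is $-y_k/2-3y_k^2/8$, so (3) fails. We show below that the constant $2$ cannot be lowered.

## 4. Optimal rates of the SSDP algorithm with convex subproblems

We now turn to the situation that motivated the reduction in [8].

**Assumption C.** $\mathcal C\ne\{0\}$ and $H$ is negative definite on $\mathcal C$.

Under Assumptions A, B and C, define

$$a=\max_{0\ne t\in\mathcal C}\frac{t^TKt}{t^T\Sigma t}\in(0,1),\qquad\kappa=\max_{0\ne t\in\mathcal C}\frac{-t^THt}{t^TKt}>0,$$

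$$\chi=\min\{\|J^*(Z-Z^*)\|:\ Z\succeq0,\ \det Z=0\}.$$

The number $\chi$ is the margin of strict complementarity. It satisfies $0<\chi\le\|\nabla f(0)\|$, with equality on the right if $\operatorname{rank}Y^*=1$. In (13) with $0<\theta<1$, we have $a=1-\theta$, $\kappa=\theta/(1-\theta)$ and $\chi=1$.

The function $8(u-1)/u^3$ increases from $0$ to $1$ on $[1,\sqrt5-1]$. It is at least $1$ on $[\sqrt5-1,2]$, because $u^3-8u+8=(u-2)(u^2+2u-4)$. For $0<g<1$, let $u(g)\in(1,\sqrt5-1)$ be the root of

$$gu^3=8(u-1).$$

For $0\le u\le2$, the sign of $gu^3-8(u-1)$ is then the sign of $u(g)-u$.

If $x$ is feasible and $W\succeq0$, comparison with $d=0$ in (2) shows that every step satisfies

$$G(x^+)\succeq0,\qquad\nabla f(x)^T(x^+-x)\le0.\tag{14}$$

**Lemma 4.1.** *Suppose that Assumptions A, B and C hold. If $x$ is feasible and sufficiently near $x^*$, then every $x^+\in\mathbb R^n$ satisfying (14) lies in $\mathcal B$ and has $\psi^+=O(\psi)$.*

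*Proof.* Since $t^T\Sigma t\ge t^TKt$ on $\mathcal C$, by (10) we may assume that $\nabla f(0)^Tp\ge\psi(p)/2$ for all feasible $p\in\mathcal B$. Every point $p\in\mathcal B$ of the segment $[x,x^+]$ is feasible and has $\nabla f(x)^T(p-x)\le0$. Hence

$$\tfrac12\psi(p)\le\nabla f(0)^Tx+O(\|x\|\,\|p-x\|)=O\big(\psi+\sqrt{\psi\,\psi(p)}\big).$$

So $\psi(p)=O(\psi)$. For small $\psi$ the segment cannot reach the boundary of $\mathcal B$, and we may take $p=x^+$. $\square$

**Theorem 4.2.** *Suppose that Assumptions A, B and C hold. Let $0<g<1$ and $0\le q<1-a\,u(g)$. There is $\delta>0$ such that, if $x_k\in\mathcal M\cap\mathcal B$, $0<f(x_k)\le\delta$ and*

$$W_k\succeq0,\qquad\|W_k\|\,f(x_k)\le g\chi^2/a,\tag{15}$$

*then*

$$x_{k+1}\in\mathcal M\cap\mathcal B,\qquad f(x_{k+1})\le f(x_k),\qquad\|x_{k+1}\|_K\ge q\|x_k\|_K.$$

*In particular, if $q>0$, a run that starts at such a point and always satisfies (15) never terminates and converges at best linearly.*

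*Proof.* We drop the index. All $o(1)$ terms tend to zero with $\delta$, uniformly in $x$ and $W$. By Lemma 4.1, $x^+\in\mathcal B$ and $\psi^+=O(\psi)$. Define $u\ge0$ by $\|v\|_K=au\|t\|_K$. Since $s=0$, the number $u$ is bounded.

Let $Z$ be as in (5), and let $\tau$ be the least number in $[0,1]$ with $Z\succeq(1-\tau)Z^*$. If $\tau>0$, the matrix $Z^*+(Z-Z^*)/\tau$ is positive semidefinite and singular. So in all cases $\|J^*(Z-Z^*)\|\ge\tau\chi$. As $J^*$ is injective, (6) gives

$$\|w\|\ge(1-o(1))\|J^*(Z-Z^*)\|-o(1)\ge\tau\chi-o(1).$$

On the other hand, $s^+\ge0$ and $v^T\Sigma v\ge\|v\|_K^2/a$. By the Cauchy–Schwarz inequality,

$$\Psi_\tau\le a\big(2u-(2-\tau)u^2\big)\psi.\tag{16}$$

Insert these two estimates, (12) and (15) into $\|w\|^2\le\|W\|\,d^Tw$. The result is

$$\tau^2\le g\big(2u-(2-\tau)u^2\big)+o(1).\tag{17}$$

Suppose first that $(\tau,u)$ satisfies (17) without the remainder. Then $\tau^2\le g(2u-u^2)\le g$, and in particular $u\le2$. Since $g\tau u^2-\tau^2\le g^2u^4/4$, we also get

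$$0\le\tfrac14gu\big(gu^3-8(u-1)\big),$$

so $u\le u(g)$. By compactness, (17) itself implies

$$\tau\le\sqrt g+o(1),\qquad u\le u(g)+o(1).$$

For small $\delta$ we have $\tau<1$. Then $Z\succ0$, so $S(x^+)=0$ and $x^+\in\mathcal M$. Moreover,

$$\|x^+\|_K\ge\|t^+\|_K\ge(1-au)\|t\|_K\ge q\|x\|_K.$$

Finally, $S(x)=S(x^+)=0$ gives $Jd=O(\epsilon\|d\|)$. By Assumption C, $d^THd\le-c_2\|d\|^2$ for a constant $c_2>0$. Taylor's formula and (14) now give $f(x^+)\le f(x)$. The last assertion follows by induction. $\square$

Letting $g\to0$ extends the conclusion of [4] to all problems satisfying Assumptions A, B and C, and to matrices $W_k\succeq0$ with $\|W_k\|=o(\|x_k\|^{-2})$. Every such nonterminating run that converges to $x^*$ and meets $\mathcal M$ infinitely often has

$$\liminf_{k\to\infty}\|x_{k+1}\|_K/\|x_k\|_K\ge1-a.$$

For bounded $W_k$, Theorem 2.3(b) shows that the condition on $\mathcal M$ is automatic.

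We next construct runs that match Theorem 4.2.

**Theorem 4.3.** *Suppose that Assumptions A, B and C hold. In each case below, for every $x_0\in\mathcal M\setminus\{x^*\}$ sufficiently near $x^*$, there is a run with the stated behavior whose matrices are uniformly positive definite and satisfy*

$$\|W_k\|\,f(x_k)\le g\|\nabla f(0)\|^2/a.$$

*(a) If $0<g<1$ and $\max\{0,1-a\,u(g)\}<q<1$, the run stays on $\mathcal M$ and $\|x_{k+1}\|_K/\|x_k\|_K\to q$.*

*(b) If $0<g<1$ and $a\,u(g)>1$, the run stays on $\mathcal M$. It can be chosen to terminate, or to converge Q-quadratically without terminating.*

*(c) If $g>1$, the run terminates within a number of steps independent of $x_0$.*

*Proof.* We apply Lemma 3.2 with $\gamma=g\|\nabla f(0)\|^2/a$. Choose $e\in\mathcal C$ with $\|e\|_K=1$, $e^T\Sigma e=1/a$ and $\langle Px_0,e\rangle_K\ge0$.

We first move along $\mathcal M$ to a point $\xi(\beta e,0)$. Let $\phi=1/(8+8\kappa)$. Obtain $t^+$ by rotating $t$ towards $e$ through an angle of at most $\phi$, measured in $\langle\cdot,\cdot\rangle_K$, and multiplying by $1-\phi$. Then

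$$-\langle t,v\rangle_K\ge\phi\|t\|_K^2,\qquad v^T\Sigma v\le(1+\kappa)\|v\|_K^2\le4(1+\kappa)\phi^2\|t\|_K^2.$$

With $s=s^+=0$ this gives $\Psi_0\ge\phi\psi$, so Lemma 3.2 applies with $\tau=0$. After at most $\lceil\pi/(2\phi)\rceil$ steps we reach $\xi(\beta e,0)$ with $\beta>0$.

(a) Put $u=(1-q)/a\in(0,u(g))$ and $\tau=gu^2/2\in(0,1)$. For the step from $\xi(\beta e,0)$ to $\xi(q\beta e,0)$, equality holds in (16). Thus $\Psi_\tau=c\psi$ with $c=a(2u-(2-\tau)u^2)$, and

$$gc/a-\tau^2=\tfrac14gu\big(gu^3-8(u-1)\big)>0.$$

Hence $c>0$ and $\gamma>\tau^2\|\nabla f(0)\|^2/c$. By Lemma 3.2 this step can be repeated indefinitely.

(b) The same calculation is now valid for $q=0$, which gives termination. The inequalities are strict. So the same $\tau$ and a slightly smaller $c$ work for all small ratios $q\ge0$, and we may also take $\beta_{k+1}=\beta_k^2$.

(c) Fix $c\in(a/g,a)$ and $\tau=1$, so that $\gamma>\|\nabla f(0)\|^2/c$. Move from $\xi(\beta e,s)$ to $\xi((1-a)\beta e,s^+)$, where

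$$s^+=(1-c)s+\tfrac12(a-c)\beta^2.$$

Then $\psi^+\le\psi$ and $\Psi_1=s-s^++\frac12a\beta^2=c\psi$, so Lemma 3.2 applies. The ratio $\nu=2s/\beta^2$ starts at $0$ and satisfies

$$\nu^+=\frac{(1-c)\nu+a-c}{(1-a)^2}\ge\nu+a-c.$$

For the step from $\xi(\beta e,s)$ directly to $0$, we have $\Psi_1/\psi=(\nu+2-1/a)/(\nu+1)$. Since $c<1$, this exceeds $c$ after a bounded number of the preceding steps. A last application of Lemma 3.2 ends the run. $\square$

**Corollary 4.4.** *Suppose that Assumptions A, B and C hold and that $\operatorname{rank}Y^*=1$. Fix $g>0$ and let $x_0\in\mathcal M\setminus\{x^*\}$ be sufficiently near $x^*$. If $g<1$, then*

$$\inf\ \limsup_{k\to\infty}\|x_k-x^*\|^{1/k}=\max\{0,\ 1-a\,u(g)\},$$

*where the infimum is over all runs from $x_0$ satisfying (15). Define*

$$g^*=\begin{cases}8a^2(1-a),&a>(1+\sqrt5)/4,\\[2pt] 1,&a\le(1+\sqrt5)/4.\end{cases}$$

*For $g<g^*$, no run from $x_0$ satisfying (15) converges R-superlinearly. For $g>g^*$, some such run terminates.*

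*Proof.* Here $\chi=\|\nabla f(0)\|$, so Theorems 4.2 and 4.3 concern the same bound on $W_k$.

If $1-a\,u(g)>0$, apply Theorem 4.2 with one fixed $q>0$. Every run stays on $\mathcal M$, and $f(x_k)$ is positive and nonincreasing. If its limit is positive, the upper limit in question is $1$. Otherwise Theorem 4.2 eventually applies with every $q<1-a\,u(g)$.

Conversely, use Theorem 4.3(a) with one fixed ratio until the iterate is near enough to switch to any other admissible ratio. This proves the formula for the infimum.

Finally, $a\,u(g)=1$ has a solution $g<1$ exactly when $1/a<\sqrt5-1$, and that solution is $8a^2(1-a)$. Termination for $g>g^*$ follows from Theorem 4.3(b) and (c), because (15) weakens as $g$ increases. $\square$

For $a<(1+\sqrt5)/4$, the optimal rate jumps at $g=1$ from $1-(\sqrt5-1)a$ to zero. This is the point at which the iterates become able to leave $\mathcal M$. In Example 3.4, $a=\frac78$ and $f(x)=ay^2/2$ on $\mathcal M$. The threshold there is $\|W_k\|y_k^2=2g^*/a^2=2$, as claimed.

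We finally remove every bound on $W_k$. For $x_0\in\mathcal M\setminus\{x^*\}$ and $N\ge1$, let

$$\rho_N(x_0)=\inf\frac{\|x_N-x^*\|_K}{\|x_0-x^*\|_K},$$

where the infimum is over all runs from $x_0$ with $W_0,\dots,W_{N-1}\succeq0$.

**Theorem 4.5.** *Suppose that Assumptions A, B and C hold. For every $N\ge1$,*

$$\limsup_{x_0\in\mathcal M,\ x_0\to x^*}\rho_N(x_0)=\max\Big\{0,\ \frac{\kappa-N}{\kappa+N}\Big\}.$$

*If $N>\kappa$, that is, if $H+\frac N{N+1}\Sigma$ is positive definite on $\mathcal C$, then from every feasible point near $x^*$ some run with positive definite matrices terminates within $N$ steps.*

*Proof.* We begin with the lower bound. Choose $e\in\mathcal C$ with $\|e\|_K=1$ and $-e^THe=\kappa$. It is an eigenvector of the positive definite form $-H$ on $\mathcal C$ with respect to $\langle\cdot,\cdot\rangle_K$. Hence

$$-v^THv\ge\kappa\langle v,e\rangle_K^2\qquad\text{for all }v\in\mathcal C.$$

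Start at $x_0=\xi(\beta e,0)$ with small $\beta>0$. By Lemma 4.1, $\psi_j=O(\beta^2)$ for $j\le N$, uniformly over all runs. By (9), (11) and (14),

$$\psi_{j+1}\le\psi_j-\tfrac\kappa2\langle t_{j+1}-t_j,e\rangle_K^2+O(\beta^3).$$

Summing over $j$ and using the Cauchy–Schwarz inequality, we obtain

$$\|t_N\|_K^2\le2\psi_N\le\beta^2-\frac\kappa N\big(\beta-\langle t_N,e\rangle_K\big)^2+O(\beta^3).$$

Thus every limit point $\rho<1$ of $\|t_N\|_K/\beta$ as $\beta\to0$ satisfies $1-\rho^2\ge\frac\kappa N(1-\rho)^2$. This is equivalent to $\rho\ge(\kappa-N)/(\kappa+N)$. The lower bound follows, since $\|x_N\|_K\ge\|t_N\|_K$ and $\|x_0\|_K/\beta\to1$.

For the upper bound, take $q\in[0,1)$ with $N(1+q)>\kappa(1-q)$, and let $x_0\ne0$ be any feasible point near $0$. For $1\le j\le N$, define

$$t_j=\Big(1-\frac jN(1-q)\Big)t_0,\qquad\psi_j=\Big(1-\frac jN(1-q^2)\Big)\psi_0,\qquad s_j=\psi_j-\tfrac12\|t_j\|_K^2.$$

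Convexity of the square and $\frac12\|t_0\|_K^2\le\psi_0$ give $s_j\ge0$. Put $x_j=\xi(t_j,s_j)$. By (9), the step from $x_j$ to $x_{j+1}$ has $\Psi_1\ge c\psi_0\ge c\psi_j$, where

$$c=\frac{1-q^2}N-\frac{\kappa(1-q)^2}{N^2}>0.$$

Lemma 3.2 with $\tau=1$ realizes all $N$ steps, and $x_N=\xi(qt_0,q^2s_0)$. For $x_0\in\mathcal M$ tending to $0$, we get $\|x_N\|_K/\|x_0\|_K\to q$. The infimum of the admissible $q$ is the asserted value. If $N>\kappa$, then $q=0$ is admissible and $x_N=x^*$. $\square$

The lower bound uses only (14). It therefore remains valid with step sizes in $(0,1]$, with a trust region, and with inexact feasible solutions of (2) whose model value is nonpositive. In the worst case, at least $\kappa/3$ convex subproblems are needed to halve the error. In (13), $\kappa\to\infty$ as $\theta\to1$.

## 5. Conclusions

Under Assumption A and for positive semidefinite matrices, the criterion (3) of [8] holds when $\|W_k\|\omega_k\to0$. It can fail in both directions when this product is bounded by an arbitrarily small constant.

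For affine constraints with negative critical curvature, and for starting points on the active manifold, the linear convergence found in [4] persists until $\|W_k\|$ reaches the order $\|x_k-x^*\|^{-2}$. Matrices of that order can give finite termination. Even so, no choice of convex subproblems (2) gives a uniform $N$-step superlinear rate with $N<\kappa$. By contrast, the constant matrix $K+cJ^*J$ is positive definite for large $c$ and satisfies the superlinear criterion for the reduced method in [8, Theorem 3.4]. In this sense, larger Hessian approximations cannot replace the reduction.

We have not decided the borderline case $g=g^*=1$. For multipliers of higher rank, the growth constants in Theorems 4.2 and 4.3 differ by the factor $\|\nabla f(x^*)\|^2/\chi^2$. The optimal rates for nonlinear constraints remain open.
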